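# Approximate Local Differential Privacy Is Exponentially More Powerful than Pure Privacy in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much the noise mechanism can affect regret when $n$ agents each observe part of a user's trajectory and privatize their own parts. For one agent, approximate local differential privacy (LDP) is known to be essentially no more powerful than pure LDP. We show that for many agents it is exponentially more powerful. For every inverse polynomial $\delta$, we construct two-dimensional linear mixture MDPs with local states of polynomially many bits. On them, an $(\epsilon,\delta)$-private algorithm that uses one noisy bit per agent has regret at most $\sqrt n\log K$ in $K$ episodes. Every pure private algorithm has linear regret for $\exp(n^{1/12})$ episodes, with any amount of interaction. The same lower bound holds for Gaussian noise calibrated to worst-case sensitivity. For problems learnable in $n$ episodes, the exponential gap ends at $\delta=n^{-\Theta(\log n/\log\log n)}$. Below this threshold, pure randomized response simulates every mechanism with quasi-polynomial overhead, and the Gaussian mechanism shows that this overhead is necessary.

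**Keywords** Local differential privacy · Multi-agent reinforcement learning · Pure and approximate privacy · Bounded noise · Regret lower bounds · Linear mixture MDPs

## 1 Introduction

In multi-agent reinforcement learning (MARL), one user's data is often spread over many agents, and none of them is trusted to collect the rest. Trivedi and Hemachandra introduced multi-agent local differential privacy (MA-LDP) for MARL. Each agent adds its own noise, and all the messages about a user share one privacy budget. Their central question is how noise mechanisms compare, and in particular whether bounded noise can match or beat Gaussian and Laplace noise.

They compare regret upper bounds for one algorithm, which leaves open what the best algorithm can do with each mechanism. The question is largely about $\delta$. Adding bounded, data-independent noise to a nonconstant statistic cannot give pure $(\epsilon,0)$ privacy, since two shifts of the noise have different supports. (Thus their Theorem 7, on bounded Laplace noise, needs $\delta>0$.) Of their four mechanisms, only Laplace noise is pure.

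For a single agent, a small $\delta$ gives essentially no advantage (Bun et al., 2018). We ask two questions. 1) Does this equivalence survive when the agents observe different parts of the trajectory? 2) If it does not, how large can the advantage be? Write $\ell(n)=\log n/\log\log n$. Our contributions are as follows.

(a) The equivalence fails exponentially. A one-bit mechanism with $\delta>0$ learns certain linear mixture MDPs in $n$ episodes, while pure mechanisms need $\exp(n^{\Omega(1)})$ episodes. This holds even for $\delta=n^{-c\ell(n)}$, which is smaller than every inverse polynomial (Section 6).

(b) The separation already holds for testing between two known distributions. The lower bound remains true if each agent is a trusted curator of its part of all the users' data (Section 6).

(c) The value of $\delta$ in (a) is optimal up to the constant in the exponent. For $\delta\le n^{-C\ell(n)}$, whatever is learnable in $n$ episodes is learnable with pure randomized response in $n^{O(\ell(n))}$ episodes (Section 7).

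(d) The overhead in (c) is also optimal. Ordinary Gaussian noise can beat every pure mechanism by a factor $n^{\Omega(\ell(n))}$ (Section 5).

Our agents observe local states, whereas those of Trivedi and Hemachandra observe the global state. Some such restriction is needed for a separation, because an agent who sees the whole record can run any single-agent mechanism alone.

## 2 LDP for Decentralized MARL

### 2.1 Episodic MARL with local observations

The state and action spaces are finite products $\mathcal S=\prod_{i\le n}\mathcal S^i$ and $\mathcal A=\prod_{i\le n}\mathcal A^i$. An MDP has a horizon $H$, an initial distribution, transition kernels $\mathbb P_h$, and local rewards $r_h^i(s,a)$ in a finite subset of $[0,1]$. Each episode belongs to a new user. Agent $i$ observes only its *record*
$$x^i=(s^i_h,a^i_h,r^i_h)_{h\le H}\in\mathcal X^i .$$

Under a decentralized policy, each agent acts using its own past observations and private coins. The value of a policy is the expectation of $\sum_h\frac1n\sum_i r^i_h$. The regret $R_K$ is the expected total loss of value over $K$ episodes, relative to the best decentralized policy. The MDP is a *linear mixture* if $\mathbb P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^\star\rangle$ for a known feature map $\phi$.

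### 2.2 LDP for MARL

After an episode, the agents and the server run a *mechanism*. They write on a public board for any number of rounds. A message of agent $i$ depends on $x^i$, the board and the agent's private coins. Grouping the conditional densities of the messages by sender shows that the transcript $\tau$ has a density
$$\mu(\tau|x)=\prod_{i=1}^n\mu_i(\tau,x^i),\qquad x\in\mathcal X=\prod_i\mathcal X^i. \tag{1}$$
This is the only structural property of mechanisms that our lower bounds use.

**Definition 1 (MA-LDP).** A mechanism is $(\epsilon,\delta)$-MA-LDP if
$$\mathbb P(\tau\in E\mid x)\le e^\epsilon\,\mathbb P(\tau\in E\mid x')+\delta$$
for all $x,x'\in\mathcal X$ and all events $E$. It is *pure* if $\delta=0$. An $(\epsilon,\delta)$-MA-LDP algorithm chooses a decentralized policy and such a mechanism before each episode, using only earlier transcripts and its own coins.

For $u\in[-1,1]$, *randomized response* $\mathrm{RR}_\gamma(u)$ is a random sign with mean $\gamma u$. After division by $\gamma$, it equals $u$ plus bounded noise of mean zero. If $\gamma=\tanh(\epsilon_0/2)$, its likelihood ratios are at most $e^{\epsilon_0}$.

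A *product test of order $m$* is a function $\prod_{i\in I}f_i(x^i)$ with $|I|\le m$ and $|f_i|\le1$. For a signed measure $\nu$, we write $\nu f=\int f\,d\nu$, and $\|\nu\|$ is the total mass of $|\nu|$. In all the theorems, $\epsilon\in(0,1]$ is fixed, and constants and the phrase "large $n$" may depend on it.

## 3 Lock MDPs and the learning algorithm

Let agent $n$ have one local state and two actions, $0$ and $1$. The other agents have one action each. Take a nonzero signed measure $\nu$ on $\mathcal S$ with total mass zero, and write
$$\nu=\tfrac12\|\nu\|\,(P_+-P_-), \tag{2}$$
where $P_+$ and $P_-$ are probability distributions with disjoint supports. Call a state *open* if it lies in the support of $P_+$.

For each $\theta\in\{0,1\}^{H-1}$ we define a *lock MDP*.

- The initial state has law $P_+$.
- If $s_h$ is open and agent $n$ plays $\theta_h$, then $s_{h+1}\sim P_+$. Otherwise $s_{h+1}\sim P_-$.
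- At stage $H$, every agent receives reward $1$ if $s_H$ is open. All other rewards are zero.

Playing $\theta$ has value $1$ and is optimal even among centralized policies. Each $\mathbb P_h$ is one of two known kernels $\mathbb P^{(0)},\mathbb P^{(1)}$. The lock is therefore a two-dimensional linear mixture, with $\phi=(\mathbb P^{(0)},\mathbb P^{(1)})/\sqrt2$ and $\|\theta^\star_h\|_2=\sqrt2$.

Suppose a mechanism $\mathcal M$, applied to a single state $s$, lets the server compute a sign with mean $Y(s)$. If $P_+Y-P_-Y\ge a>0$, the lock can be learned one stage at a time.

**Algorithm 1**

1. Set $J=\lceil 8a^{-2}\log(2HK)\rceil$.
2. For $h=1,\dots,H-1$:
   - For $J$ episodes, play $(\hat\theta_1,\dots,\hat\theta_{h-1},0,\dots,0)$ and apply $\mathcal M$ to $s_{h+1}$.
   - Set $\hat\theta_h=0$ if the average output exceeds $(P_+Y+P_-Y)/2$, and $\hat\theta_h=1$ otherwise.
3. Play $\hat\theta$ in the remaining episodes and publish nothing.

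**Lemma 1.** *(a) Algorithm 1 has the privacy parameters of $\mathcal M$, and $R_K\le 1+HJ$ on every lock.*

*(b) Suppose that for every $(\epsilon',\delta')$-MA-LDP mechanism on $\mathcal S$, the transcript laws under $P_+$ and $P_-$ are within total variation distance $\alpha$. If $K(H\alpha+2^{2-H})\le\frac12$, then every $(\epsilon',\delta')$-MA-LDP algorithm has $R_K\ge K/2$ on some lock.*

The proof is in Appendix A. It remains to construct measures $\nu$ that one mechanism can detect and others cannot.

## 4 Preliminary Results

The first result says that a mechanism with very small $\delta$ sees only product tests of low order. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

**Lemma 2.** *Consider an $(\epsilon',\delta')$-MA-LDP mechanism, with any $\epsilon'>0$. Fix $x_0\in\mathcal X$ and $m\ge1$, and put $\mu_0=\mu(\cdot|x_0)$ and $b=\epsilon'+1$. For each $\tau$ there is a linear combination $L_\tau$ of product tests of order $m$, of weight at most $W=e(nb)^m$, such that for every $x$,*
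$$\int|\mu(\tau|x)-\mu_0(\tau)L_\tau(x)|\,d\tau\le\eta:=\frac{e^bb^{m+1}}{(m+1)!}+31ne^{\epsilon'}(nb)^m\delta'. \tag{3}$$
*If $\delta'=0$, one may take $W=e^{\epsilon'}$.*

*Consequently, if $|P_+f-P_-f|\le\Delta$ for all product tests $f$ of order $m$, then the transcript laws under $P_+$ and $P_-$ are within total variation distance $W\Delta/2+\eta$.*

The proof is in Appendix B.

The next lemma is our main tool. It shares an integer vector between two agents. A product test can measure the inner product of that vector with any of exponentially many sign vectors. However, no product test can greatly magnify one of its coordinates.

Let $D,d,N$ be positive integers and let $p>36D^2d$ be prime. A *table* is an element of $\mathbb F_p^{N\times p\times p}$. Define the triangle wave
$$\Lambda(u)=\arcsin(\sin(2\pi u/p)).$$
It is odd and $(2\pi/p)$-Lipschitz, and it equals $2\pi u/p$ for $|u|\le p/4$.

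**Lemma 3.** *For each $\zeta=(\zeta_1,\dots,\zeta_N)\in(\mathbb Z^d)^N$ there is a signed measure $\Gamma_\zeta$ on pairs of tables $(U,U')$, with total mass zero and $\|\Gamma_\zeta\|\le2$, such that the following hold.*

*(a) For $\omega\in[N]$ and $w\in\{\pm1\}^d$ there are $[-1,1]$-valued functions $g_{\omega,w},g'_{\omega,w}$, computable in time polynomial in $p$, such that for all $\zeta$,*
$$\int g_{\omega,w}(U)\,g'_{\omega,w}(U')\,d\Gamma_\zeta=\rho\,\Lambda(\langle w,\zeta_\omega\rangle).$$
*Here $\rho\ge e^{-11}$ depends only on $p$.*

*(b) For any $[-1,1]$-valued functions $g,g'$ there are real numbers $c_v$ with $\sum_v|c_v|\le1$ such that for all $\zeta$,*
$$\Big|\int g(U)g'(U')\,d\Gamma_\zeta-\sum_vc_v\Lambda(\langle v,\zeta\rangle)\Big|\le2e^{-D}.$$
*The index $v$ ranges over the elements of $(\mathbb Z^d)^N$ with $\sum_\omega\|v_\omega\|_\infty\le4D$.*

The proof uses Reed–Solomon codes and is in Appendix C.

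Finally, Markov's inequality for polynomials gives $|Q'(0)|\le2D^2\max_{[0,1]}|Q|$ when $\deg Q\le D$. By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\psi$ on $[0,1]$ with
$$\|\psi\|\le2D^2,\qquad\int Q\,d\psi=Q'(0)\quad\text{whenever }\deg Q\le D. \tag{4}$$

Both constructions below use an integer $k$ and the parameters
$$40\le k\le\ell(n)/50,\qquad q=\lfloor(n-1)/k\rfloor-2,\qquad H=D=\lfloor q^{1/10}\rfloor. \tag{5}$$
Uniformly in $k$, we have $q=n^{1-o(1)}$, $D=n^{1/10-o(1)}$ and $(\log n)^k\le n^{1/50}$. Among the first $n-1$ agents, $k$ groups of $q$ agents are called *sensors*, and at most $2k$ agents hold tables. The rest have one local state.

## 5 Gaussian and Laplace mechanisms (unbounded support)

Take $k=\lfloor\ell(n)/50\rfloor$ and $\delta=\exp(-\log^3n)$. Each sensor holds a sign. Each group has two table agents, whose tables are as in Lemma 3 with $N=1$, $d=q$ and $p<72D^2d$. Put
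$$\varsigma_1=8\sqrt{kq\log(1/\delta)}/\epsilon,\qquad\varsigma_2=8\sqrt{2k\log(1/\delta)}/\epsilon .$$

**Mechanism $\mathcal M_G$**

1. Each sensor publishes its sign plus $\mathcal N(0,\varsigma_1^2)$ noise. Let $y_j\in\{\pm1\}^q$ be the signs of the messages of group $j$.
2. The table agents of group $j$ compute $g_{1,y_j}(U)$ and $g'_{1,y_j}(U')$. Each rounds its value to a random sign with the same mean, adds $\mathcal N(0,\varsigma_2^2)$ noise, and publishes the result.
3. The server outputs the product of the signs of the $2k$ messages in step 2.

**Theorem 1.** *For large $n$, the mechanism $\mathcal M_G$ is $(\epsilon,e^{-\log^3n})$-MA-LDP. There is a family of lock MDPs, with local states of at most $n^3$ bits, such that:*

*(a) Algorithm 1 with $\mathcal M_G$ has $R_K\le\sqrt n\log K$ on every member, for all $K\ge2$.*

*(b) For $K\le n^{\ell(n)/400}$, every $(1,0)$-MA-LDP algorithm has $R_K\ge K/2$ on some member.*

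Part (b) covers Laplace noise applied to any statistics in any number of rounds. The proof is in Appendix D.

## 6 A bounded noise mechanism with an exponential advantage

Gaussian noise must hide a simultaneous change in all the sensors. We now use a public seed to make most sensors inactive, and calibrate the noise to the few that remain. The parameter $\delta$ pays for the seeds on which this fails.

Take any $k$ allowed by (5), and put
$$N=\lceil q^{k/5}\rceil,\qquad t=\lceil\log_2(2qN)\rceil,\qquad\gamma=\tanh(\epsilon/4t).$$
Sensor $i$ of group $j$ holds a key $\kappa_{ji}\in[q]$ and a sign $\sigma_{ji}$. There are just two table agents, whose tables have parameters $N$, $d=q^k$ and $p<72D^2d$.

Fix public codewords $\kappa^1,\dots,\kappa^N\in[q]^{k\times q}$. A sensor is *active* for the seed $\omega$ if $\kappa_{ji}=\kappa^\omega_{ji}$. Put $z^\omega_{ji}=\sigma_{ji}$ if it is active, and $z^\omega_{ji}=0$ otherwise.

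**Mechanism $\mathcal M_B$**

1. The server publishes a uniform seed $\omega\in[N]$.
2. Each sensor publishes $y_{ji}=\mathrm{RR}_\gamma(z^\omega_{ji})$. Let $w=y_1\otimes\dots\otimes y_k\in\{\pm1\}^d$.
3. The table agents publish $\mathrm{RR}_\gamma(g_{\omega,w}(U))$ and $\mathrm{RR}_\gamma(g'_{\omega,w}(U'))$.
4. The server outputs the product of these last two signs.

**Theorem 2.** *For large $n$, the codewords can be chosen so that $\mathcal M_B$ is $(\epsilon,n^{-k/6})$-MA-LDP.*

With these codewords fixed, we state our main result.

**Theorem 3.** *For large $n$ and every integer $40\le k\le\ell(n)/50$, there is a family of lock MDPs, with local states of $n^{O(k)}$ bits, such that:*

*(a) Algorithm 1 with $\mathcal M_B$ is $(\epsilon,n^{-k/6})$-MA-LDP and has $R_K\le\sqrt n\log K$ on every member, for all $K\ge2$.*

*(b) For $K\le\exp(n^{1/12})$, every $(n^{1/12},e^{-n^{1/10}})$-MA-LDP algorithm has $R_K\ge K/2$ on some member.*

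For constant $k$, the states have polynomial length and the messages are computed in polynomial time.

Part (b) includes all pure algorithms, even with budget $n^{1/12}$. It also includes all mechanisms that satisfy zero-concentrated privacy with parameter $1$, such as the Gaussian mechanism calibrated to worst-case sensitivity. Indeed, these are $(1+2\sqrt{\log(1/\delta')},\delta')$-private for every $\delta'>0$ (Bun and Steinke, 2016, Proposition 1.3).

*Outline of the proof.* We take $\nu=\nu_0-\nu_1$. Under $\nu_0$ the keys are uniform. For each seed that activates exactly one sensor per group, the tables encode those sensors and the product of their signs. The mechanism $\mathcal M_B$ detects $\nu_0$.

A product test of low order also detects $\nu_0$, very weakly, through a derivative in the activation rates. By (4), that derivative can be reproduced exactly by inputs on which many sensors are active. Their random signs partly cancel, so Lemma 3 lets us do this with a measure $\nu_1$ of very small norm. Subtracting $\nu_1$ reduces every low-order correlation to an exponentially small quantity, and barely changes the output of $\mathcal M_B$. Complete proofs of Theorems 2 and 3 are in Appendix E.

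The same distributions give a separation for vertically partitioned data, with no dynamics.

**Corollary 1.** *The distributions $P_\pm$ of Theorem 3 can be distinguished with error at most $1/3$ from $O(n^{1/3})$ independent records under $(\epsilon,n^{-k/6})$-MA-LDP.*

*Suppose instead that each agent holds its part of all the records, that the agents run an arbitrary public protocol, and that the whole transcript is $(\epsilon,0)$-private for the replacement of one record. Then at least $\exp(n^{1/12})$ records are needed.*

## 7 Comparison of regret for different noise mechanisms

We now bound the advantage that any mechanism can have, on any MDP.

**Theorem 4.** *There is a constant $C$ with the following property. Let an $(\epsilon,\delta)$-MA-LDP algorithm run for $K\ge16$ episodes. There is an $(\epsilon,0)$-MA-LDP algorithm, using one round of randomized response per episode, whose regret over $MK$ episodes is at most $M(R_K+H)$ on every MDP. Here one may take*

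*(a) $M\le K^C$ if $\delta=0$;*

*(b) $M\le K^Cn^{C\ell(K)}$ if $\delta\le K^{-C}n^{-C\ell(K)}$;*

*(c) $M\le K^C(Cn)^{2n}$ if $\delta\le1/(CnK^2)$.*

The proof is in Appendix F.

Call a class of MDPs with $H\le\sqrt n$ *easy at $\delta$* if some $(\epsilon,\delta)$-MA-LDP algorithm has $R_n\le n/8$ on all its members. For such a class, consider the least $K$ for which an $(\epsilon,0)$-MA-LDP algorithm has $R_K\le K/4$ on all its members. Let $K^\star(n,\delta)$ be the largest value of this number over all classes that are easy at $\delta$.

**Corollary 2.** *There are constants $c,C>0$ such that, for large $n$, the value of $K^\star(n,\delta)$ is as in Table 1.*

| Range of $\delta$ | $K^\star(n,\delta)$ | Gap attained by |
|---|---|---|
| $e^{-\log^3n}\le\delta\le n^{-C\ell(n)}$ | $n^{\Theta(\ell(n))}$ | Gaussian noise, $\mathcal M_G$ |
| $n^{-c\ell(n)}\le\delta\le n^{-4}$ | $\exp(n^{\Theta(1)})$ | One-bit noise, $\mathcal M_B$ |

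Table 1: The worst-case number of episodes that pure privacy needs in order to learn what approximate privacy learns in $n$ episodes.

*Proof.* For the upper bounds, apply Theorem 4(b) and (c) with $K=n$. The resulting average regret is at most $1/8+H/n\le1/4$. For the lower bounds, apply Theorems 1 and 3 with $k=\lfloor\ell(n)/50\rfloor$, and note that $\sqrt n\log n\le n/8$. ∎

## 8 Related Work

Regret under LDP has been studied for tabular MDPs (Garcelon et al., 2021; Richard, 2026), linear mixture MDPs (Liao et al., 2021) and general decision problems (Chen and Rakhlin, 2025). In these works one party privatizes the whole record. Bun et al. (2018) convert approximate LDP to pure LDP for non-interactive protocols, and Joseph et al. (2019) treat sequential interaction. Known exponential separations in LDP concern interaction (Kasiviswanathan et al., 2011; Joseph et al., 2020). In the central model, pure and approximate privacy are separated by packing arguments over many possible answers (De, 2012). Corollary 1 involves only two hypotheses.

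The closest statistical model is the componentwise LDP of Amorino and Gloter (2023). Their contraction inequality expands a pure channel over subsets of components, and the pure case of Lemma 2 is a close relative. McGregor et al. (2010) study two-party privacy. Kairouz et al. (2014) use (1) to prove that randomized response is optimal when each party holds one bit and has its own pure budget. Recent work in which one person's data reaches several parties includes vertical federated regression (Auddy et al., 2026) and local node privacy (Raskhodnikova et al., 2026). To our knowledge, no superpolynomial separation between pure and approximate MA-LDP was known.

Several of our ingredients come from earlier work. The rejection sampling in Theorem 4 follows Kasiviswanathan et al. (2011). Combination locks are standard in RL lower bounds (Krishnamurthy et al., 2016). Our use of (4) is the dual of the approximate degree argument of Nisan and Szegedy (1994); Bogdanov et al. (2016) connect such duals to secret sharing. In Lemma 3, the linearizing signed measure is inspired by the proof of Pisier's inequality in Bourgain and Milman (1987). The use of a code to shorten a table is inspired by Barak et al. (2012). Related algebraic bounds on short vectors in codes and lattices appear in Roth and Siegel (1994) and Bennett and Peikert (2023).

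## 9 Discussion

When one user's data is divided among many agents, the privacy definition can decide whether learning is feasible. Among pure mechanisms, bounded one-bit noise loses at most a polynomial factor. Gaussian noise can gain a quasi-polynomial factor over all of them. A larger, but still negligible, $\delta$ permits an exponential gain. This last gain comes from calibrating the noise to the agents that are typically active, rather than from the shape of the noise.

Our results are asymptotic and worst-case. The hard MDPs are constructed for the purpose, and we have not optimized the exponents. It remains open whether the exponential gap can occur with negligible $\delta$ and states of polynomial length at the same time. The best exponent in the second row of Table 1 is also open.

## References

Amorino, C. and Gloter, A. (2023). Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416.

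Auddy, A., Cai, T. T., and Chakraborty, A. (2026). Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

Barak, B., Gopalan, P., Håstad, J., Meka, R., Raghavendra, P., and Steurer, D. (2012). Making the long code shorter. *FOCS*.

Bennett, H. and Peikert, C. (2023). Hardness of the (approximate) shortest vector problem: A simple proof via Reed–Solomon codes. *APPROX/RANDOM*.

Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.

Bourgain, J. and Milman, V. D. (1987). New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae*, 88.

Bun, M., Nelson, J., and Stemmer, U. (2018). Heavy hitters and the structure of local privacy. *PODS*.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

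Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.

De, A. (2012). Lower bounds in differential privacy. *TCC*.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9.

Garcelon, E., Perchet, V., Pike-Burke, C., and Pirotta, M. (2021). Local differential privacy for regret minimization in reinforcement learning. *NeurIPS*.

Joseph, M., Mao, J., Neel, S., and Roth, A. (2019). The role of interactivity in local differential privacy. *FOCS*.

Joseph, M., Mao, J., and Roth, A. (2020). Exponential separations in local differential privacy. *SODA*.

Kairouz, P., Oh, S., and Viswanath, P. (2014). Differentially private multi-party computation: Optimality of non-interactive randomized response. arXiv:1407.1546.

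Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. (2011). What can we learn privately? *SIAM Journal on Computing*, 40.

Krishnamurthy, A., Agarwal, A., and Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.

Liao, C., He, J., and Gu, Q. (2021). Locally differentially private reinforcement learning for linear mixture Markov decision processes. arXiv:2110.10133.

McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. (2010). The limits of two-party differential privacy. *FOCS*.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4.

Raskhodnikova, S., Smith, A., Wagaman, C., and Zavyalov, A. (2026). Local node differential privacy. arXiv:2602.15802.

Richard, H. (2026). Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026.

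Roth, R. M. and Siegel, P. H. (1994). Lee-metric BCH codes and their application to constrained and partial-response channels. *IEEE Transactions on Information Theory*, 40.

Trivedi, P. and Hemachandra, N. Local differential privacy preserving mechanisms for multi-agent reinforcement learning. Preprint.

## A Proof of Lemma 1

(a) The mechanism is applied at most once per user, which gives the privacy claim. If the first $h-1$ estimates are correct, then $s_{h+1}$ has law $P_+$ when $\theta_h=0$ and law $P_-$ otherwise. By Hoeffding's inequality, $\hat\theta_h$ is then wrong with probability at most $2e^{-Ja^2/8}\le1/(HK)$. Exploration costs at most $HJ$, and the event $\hat\theta\ne\theta$ adds at most $1$ to the expected regret.

(b) Consider the *null process*, in which $s_1\sim P_+$, the later states are independent with law $P_-$, and all rewards are zero. Agent $n$ observes nothing informative before it acts. So, for a given policy, its actions have the same law in every lock and in the null process. Let $u(\theta)$ be the probability that its first $H-1$ actions equal $\theta$. This is the policy's value in lock $\theta$.

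Condition on actions that differ from $\theta$. In lock $\theta$, the states are then independent, each has law $P_+$ or $P_-$, and all rewards are zero. Change their laws to the null laws one stage at a time. With the rest of the records fixed, the episode's mechanism is an $(\epsilon',\delta')$-MA-LDP mechanism on the state at that stage. Each change therefore costs at most $\alpha$ in total variation. The transcript laws for one episode are thus within $H\alpha+u(\theta)$.

Let $u_l$ refer to the policy of episode $l$, and let $\mathbb E_0$ denote expectation under the null process. Coupling the two runs until their first disagreement gives
$$\mathbb E_\theta u_l(\theta)\le\mathbb E_0u_l(\theta)+KH\alpha+\sum_{l'\le K}\mathbb E_0u_{l'}(\theta).$$
Since $\sum_\theta u_l(\theta)=1$, the average of the right side over $\theta$ is $KH\alpha+(K+1)2^{1-H}\le\frac12$. The average regret over the locks is therefore at least $K/2$. ∎

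## B Proof of Lemma 2

For any $x',x''$, let $E=\{\mu(\cdot|x')>e^b\mu(\cdot|x'')\}$. Then $\mathbb P(E|x'')\le e^{-b}\mathbb P(E|x')$, so privacy gives $\mathbb P(E|x')\le e^{-1}\mathbb P(E|x')+\delta'$. Hence $E$ has probability at most $2\delta'$ under both inputs.

Set $L_\tau=0$ where $\mu_0(\tau)=0$. Elsewhere, let $\lambda_i(x^i)=\mu_i(\tau,x^i)/\mu_i(\tau,x_0^i)$, and let $g_i$ be $\log\lambda_i$ clipped to $[-b,b]$. Define
$$G=\sum_ig_i(x^i),\qquad L_\tau=\sum_{j=0}^mG^j/j!.$$
Expanding the powers shows that $L_\tau$ has order $m$ and weight at most $\sum_{j\le m}(nb)^j/j!\le e(nb)^m$.

Fix $x$. Let $B_x$ be the event that $\mu_0=0$, or that one of $\lambda_1,\dots,\lambda_n,\prod_i\lambda_i$ lies outside $[e^{-b},e^b]$. By (1), each of these $n+1$ numbers is the likelihood ratio of some input against $x_0$. Thus
$$\mathbb P(B_x|x_0)\le8n\delta',\qquad\mathbb P(B_x|x)\le9ne^{\epsilon'}\delta'. \tag{6}$$
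Off $B_x$, we have $\mu(\tau|x)=\mu_0(\tau)e^G$ and $|G|\le b$. Taylor's theorem gives the first term of (3). On $B_x$, the bound $|L_\tau|\le e(nb)^m$ and (6) give the second term.

Suppose $\delta'=0$. Compare an input that maximizes every $\lambda_i$ with one that minimizes every $\lambda_i$. For almost every $\tau$, this shows that the oscillations of the functions $\log\lambda_i$ sum to at most $\epsilon'$. Since $g_i(x_0^i)=0$, we get $\sum_i\|g_i\|_\infty\le\epsilon'$, so the weight is at most $e^{\epsilon'}$.

Finally, $|P_+L_\tau-P_-L_\tau|\le W\Delta$. By (3), the two transcript densities are within $W\Delta+2\eta$ in $L^1$. ∎

## C Proof of Lemma 3

### C.1 An algebraic bound

For $w\in\{\pm1\}^d$, let $C_w\in\mathbb F_p[X]$ be the polynomial of degree less than $d$ with $C_w(i)=w_i$ for $i=1,\dots,d$. Let $\chi_w\in\mathbb F_p^{p\times p}$ be the indicator of its graph:
$$\chi_w(r,s)=\mathbf 1\{C_w(r)=s\},\qquad r,s\in\mathbb F_p .$$
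Let $V$ be the $\mathbb F_p$-span of these arrays.

Identify each element of $\mathbb F_p$ with its integer representative in $(-p/2,p/2)$. For $\chi\in V$, let $\|\chi\|_1=\sum_{r,s}|\chi(r,s)|$. Let $v_i(\chi)$ be the representative of $\sum_ss\,\chi(i,s)$, for $i=1,\dots,d$. Note that $v(\chi_w)=w$.

**Lemma 4.** *If $\chi\in V$ and $\|\chi\|_1\le pD$, then $\|v(\chi)\|_\infty\le4\|\chi\|_1/p$.*

*Proof.* Let $E=\lfloor2\|\chi\|_1/p\rfloor\le2D$. Write $\chi=\sum_w\alpha_w\chi_w$ with $\alpha_w\in\{0,\dots,p-1\}$, and define over $\mathbb F_p$
$$G(X,Z)=\prod_w(1-C_w(X)Z)^{\alpha_w}=\sum_jG_j(X)Z^j .$$
Then $\deg G_j\le jd$. Since $(1-sZ)^p\equiv1\pmod{Z^p}$, every $r\in\mathbb F_p$ satisfies
$$G(r,Z)\equiv\prod_s(1-sZ)^{\chi(r,s)}\pmod{Z^p}.$$

More than $p/2$ rows $r$ have $\sum_s|\chi(r,s)|\le E$. For such a row, separate the positive and negative exponents. This gives polynomials $A$ and $B\ne0$, of degree at most $E$, with
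$$B(Z)\,G(r,Z)\equiv A(Z)\pmod{Z^{2E+3}}. \tag{7}$$

For any $r$, such a pair exists exactly when the matrix $(G_{j-l}(r))$, with rows $E<j\le2E+2$ and columns $0\le l\le E$, has rank at most $E$. Its maximal minors are polynomials in $r$ of degree at most
$$(E+1)(2E+2)d\le18D^2d<p/2 .$$
They vanish at more than $p/2$ points, so they vanish identically. Thus (7) has a solution for every $r$.

Take $r=i\in\{1,\dots,d\}$. Then $G(i,Z)=(1-Z)^{m_+}(1+Z)^{m_-}$, where $v_i(\chi)\equiv m_+-m_-\pmod p$. This power series is invertible, so $A\ne0$. Differentiating (7) and eliminating $G$ gives
$$(Z^2-1)(A'B-AB')\equiv\big[m_+(Z+1)+m_-(Z-1)\big]AB\pmod{Z^{2E+2}}.$$
Both sides have degree at most $2E+1$, so they are equal. Hence
$$\frac{A'}{A}-\frac{B'}{B}=\frac{m_+}{Z-1}+\frac{m_-}{Z+1}.$$
Taking residues at $\pm1$ shows that $m_\pm\equiv\operatorname{ord}_{\pm1}A-\operatorname{ord}_{\pm1}B\pmod p$. Each difference of orders has absolute value at most $E$. Therefore $|v_i(\chi)|\le2E$. ∎

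### C.2 The signed measures

Define a probability law $\mathbb Q_\zeta$ on pairs of tables. Let $U$ be uniform, and for each $\omega\in[N]$ set
$$U'_\omega=U_\omega+S_\omega+T_\omega+\xi_\omega ,$$
with all random terms independent and defined as follows.

- $S_\omega(i,s)=s\,\zeta_{\omega,i}$ for $i=1,\dots,d$, and the other rows of $S_\omega$ are zero.
- $T_\omega$ is uniform on $V^\perp$.
- Each entry of $\xi_\omega$ is a sum of $p$ independent variables that take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

At a frequency $\chi=(\chi^1,\dots,\chi^N)$, the Fourier transform of the law of $\xi$ is
$$F(\chi)=\prod_{\omega,r,s}\cos^{2p}\big(\pi\chi^\omega(r,s)/p\big)\le\exp\Big(-\sum_\omega\|\chi^\omega\|_1/p\Big).$$
We used $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$, and $u^2\ge|u|$ for integers $u$. Averaging over the $T_\omega$ removes all frequencies outside $V^N$. For $\chi\in V^N$, write $v(\chi)=(v(\chi^\omega))_\omega$. Then $\langle\chi,S\rangle\equiv\langle v(\chi),\zeta\rangle\pmod p$.

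For nonzero integers $j$, let $b_j=2\sin(j\pi/2)/(\pi j^2)$. The Fourier series of the triangle wave gives
$$\sum_jb_je^{2\pi\mathrm iju/p}=\mathrm i\Lambda(u),\qquad\sum_jb_j=0,\qquad\sum_j|b_j|=\pi/2 .$$
Set $\Gamma_\zeta=\sum_jb_j\mathbb Q_{j\zeta}$. It has mass zero and norm at most $2$. Expanding $g$ and $g'$ in characters, we obtain
$$\int g(U)g'(U')\,d\Gamma_\zeta=\sum_{\chi\in V^N}\mathrm i\,\hat g(-\chi)\,\hat g'(\chi)\,F(\chi)\,\Lambda(\langle v(\chi),\zeta\rangle). \tag{8}$$

By Parseval's identity and Cauchy–Schwarz, $\sum_\chi|\hat g(-\chi)\hat g'(\chi)|\le1$. The terms with $\sum_\omega\|\chi^\omega\|_1>pD$ therefore contribute at most $(\pi/2)e^{-D}$. For the other terms, Lemma 4 gives $\sum_\omega\|v(\chi^\omega)\|_\infty\le4D$. Grouping them by $v(\chi)$ and taking real parts proves (b).

For (a), take
$$g_{\omega,w}(U)=\cos(2\pi\langle\chi_w,U_\omega\rangle/p),\qquad g'_{\omega,w}(U')=\sin(2\pi\langle\chi_w,U'_\omega\rangle/p).$$
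Only the two frequencies $\pm\chi_w$ in block $\omega$ contribute to (8). Their sum is $\rho\Lambda(\langle w,\zeta_\omega\rangle)$ with $\rho=\frac12\cos^{2p^2}(\pi/p)$. Since $p\ge37$, we have $\rho\ge e^{-11}$. ∎

## D Proof of Theorem 1

**Privacy.** For $\epsilon_0<1$, adding Gaussian noise with standard deviation greater than $\sqrt{2\log(1.25/\delta_0)}/\epsilon_0$ times the $\ell_2$ sensitivity is $(\epsilon_0,\delta_0)$-private (Dwork and Roth, 2014, Theorem A.1). The sign vectors in the two rounds have sensitivities $2\sqrt{kq}$ and $2\sqrt{2k}$, whatever the outcome of the rounding. Each round is therefore $(\epsilon/2,\delta/2)$-private, and composition gives the claim.

**The measure.** Let $\beta=\lfloor p/(8\sqrt q\log n)\rfloor$. For one group, define
$$\nu_*=\mathbb E_\sigma[\mathbf 1_\sigma\otimes\Gamma_{\beta\sigma}],$$
where $\sigma\in\{\pm1\}^q$ is uniform and $\mathbf 1_\sigma$ is the point mass at $\sigma$. Let $\nu=\nu_*^{\otimes k}$. It has mass zero and norm at most $2^k=n^{o(1)}$.

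**Upper bound.** For $u=\pm1$, the sign of $u+\mathcal N(0,\varsigma_l^2)$ has mean $\gamma_lu$, where $1/(2\varsigma_l)\le\gamma_l\le1/\varsigma_l$. Since $k=o(\log n)$, both $\gamma_1\sqrt q$ and $\gamma_2$ lie in $[(\log n)^{-2},1]$ for large $n$. By Lemma 3(a), the mean output $Y$ satisfies
$$\nu Y=\big(\gamma_2^2\,\rho\;\mathbb E\Lambda(\beta X)\big)^k,$$
where $X$ is a sum of $q$ independent signs of mean $\gamma_1$.

Except with probability $2e^{-(\log n)^2/2}$, we have $|X|\le2\sqrt q\log n$, and then $\beta X$ lies in the linear range of $\Lambda$. Hence
$$\mathbb E\Lambda(\beta X)\ge\frac{\gamma_1\sqrt q}{2\log n}-\frac1n,\qquad\nu Y\ge(\log n)^{-8k}\ge n^{-0.16}.$$
By (2), $P_+Y-P_-Y\ge n^{-1/6}$. Lemma 1(a), with $H\le n^{1/10}$, proves part (a).

**Lower bound.** A product test of order $D$ factors over the groups. On one group it has the form $h(\sigma)g(U)g'(U')$, where $h$ reads at most $D$ sensors.

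For $\|v\|_\infty\le4D$, split $\langle v,\sigma\rangle=X_1+X_2$ into the contributions of the sensors read by $h$ and of the others. Then $|X_1|\le4D^2$, while $X_2$ is symmetric and independent of $h$. Since $\Lambda$ is odd and Lipschitz,
$$|\mathbb E[h\,\Lambda(\beta X_1+\beta X_2)]|\le8\pi\beta D^2/p\le q^{-3/10}.$$
By Lemma 3(b), each group contributes a factor of absolute value at most $q^{-1/4}$.

Since $\|\nu\|\ge\nu Y$, equation (2) gives $|P_+f-P_-f|\le2n^{0.16}q^{-k/4}\le n^{-k/5}$ for every product test $f$ of order $D$. Lemma 2, with $\epsilon'=1$, $\delta'=0$ and $m=D$, lets us take $\alpha=2n^{-k/5}$ in Lemma 1(b). The condition there holds for all $K\le n^{k/6}$, and $k/6\ge\ell(n)/400$. ∎

## E Proofs for the bounded noise mechanism

### E.1 Privacy (Theorem 2)

Choose the codewords independently and uniformly. For a fixed key vector $\kappa$, call a seed *crowded* if it activates at least $t$ sensors. For large $n$ we have $t\ge2ek$, so a given seed is crowded with probability at most
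$$\binom{kq}{t}q^{-t}\le(ek/t)^t\le2^{-t}\le\frac1{2qN}.$$
The probability that some $\kappa$ has at least $kq$ crowded seeds is at most $q^{kq}N^{kq}(2qN)^{-kq}<1$. Fix codewords for which no $\kappa$ does.

Now take any two inputs. The seed is crowded for one of them with probability at most $2n/N$. This is at most $n^{-k/6}$, because $k\ge40$ and $q\ge n^{0.99}$.

For any other seed, at most $2t-2$ sensors are active in either input. The remaining sensors send uniform signs under both inputs. Counting the table agents, at most $2t$ factors of the transcript probability differ, each by a ratio of at most $e^{\epsilon/2t}$. The likelihood ratio is therefore at most $e^\epsilon$. ∎

### E.2 The measure

Let $Z_\omega=z_1^\omega\otimes\dots\otimes z_k^\omega\in\mathbb Z^d$. Let $I_\omega$ be the indicator that $\omega$ activates exactly one sensor in each group. Then $I_\omega Z_\omega$ has at most one nonzero entry, which is $\pm1$. Set
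$$B=\sqrt{2qD},\qquad\beta_0=\Big\lfloor\frac p{16D}\Big\rfloor,\qquad\beta_1=\Big\lfloor\frac{\beta_0}{B^k}\Big\rfloor,\qquad\varphi=(1-1/q)^{q-1}\ge1/e .$$
Since $\beta_0\ge q^k\ge B^k$, we have $\beta_1\ge1$ and $\beta_0/\beta_1\le2B^k$.

Let $\mathbb E$ denote expectation over independent uniform keys and signs. For $\lambda\in[0,1]^k$, define $\mathbb E_{\omega,\lambda}$ in the same way, except that $\kappa_{ji}$ equals $\kappa^\omega_{ji}$ with probability $\lambda_j$ and is otherwise uniform on the other $q-1$ values.

Let $\zeta^0$ have blocks $\beta_0I_\omega Z_\omega$ for $\omega\in[N]$. Let $\zeta^\omega$ have block $\omega$ equal to $\beta_1Z_\omega$ and all other blocks zero. Define $\nu=\nu_0-\nu_1$, where
$$\nu_0=\mathbb E[\mathbf 1_{\kappa,\sigma}\otimes\Gamma_{\zeta^0}],$$
$$\nu_1=\frac{\beta_0}{\beta_1}\Big(\frac\varphi q\Big)^k\sum_{\omega=1}^N\int\mathbb E_{\omega,\lambda}[\mathbf 1_{\kappa,\sigma}\otimes\Gamma_{\zeta^\omega}]\,\psi^{\otimes k}(d\lambda).$$
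The total absolute weight of the expectations in $\nu_1$ is at most
$$2N(2D^2B/q)^k\le4(3q^{-1/20})^k\le1/n. \tag{9}$$
Thus $\nu$ has mass zero, $\|\nu_1\|\le2/n$ and $\|\nu\|\le3$. The tables have $Np^2=n^{O(k)}$ entries.

### E.3 Regret upper bound (Theorem 3(a))

For each $\omega$, we have $\mathbb EI_\omega=\varphi^k$. When $I_\omega=1$, the sign $\langle w,Z_\omega\rangle$ has mean $\gamma^k$ over the sensors' messages. Lemma 3(a) therefore gives
$$\nu_0Y=\gamma^2\rho\,\frac{2\pi\beta_0}{p}\,(\gamma\varphi)^k .$$
Since $t=o(\log^2n)$, we have $\gamma\varphi\ge(\log n)^{-2}$. Also $2\pi\beta_0/p\ge1/(3D)$. Hence $\nu_0Y\ge n^{-1/25-1/10-o(1)}$, and
$$\nu Y\ge\nu_0Y-\|\nu_1\|\ge n^{-0.15}. \tag{10}$$
By (2), $P_+Y-P_-Y\ge n^{-1/6}$. Lemma 1(a) and Theorem 2 prove part (a). ∎

### E.4 Regret lower bound (Theorem 3(b))

Let $f=h(\kappa,\sigma)g(U)g'(U')$ be a product test of order $D$. Write $h=\prod_jh_j$, where $h_j$ depends only on group $j$.

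**Step 1: an exact identity.** We claim that for every $\omega$,
$$\mathbb E[hI_\omega Z_\omega]=\Big(\frac\varphi q\Big)^k\int\mathbb E_{\omega,\lambda}[hZ_\omega]\,\psi^{\otimes k}(d\lambda). \tag{11}$$
Each entry of either tensor factors over the groups. So fix a sensor $(j,i)$ and let $Q(\lambda_j)=\mathbb E_{\omega,\lambda}[h_jz^\omega_{ji}]$.

If $h_j$ does not read this sensor, then $Q=0$, since $\sigma_{ji}$ is uniform. Otherwise the expectation involves at most $D$ independent sensors, whose laws are affine in $\lambda_j$. In both cases $Q$ is a polynomial of degree at most $D$.

Let $u(r)$ be the conditional mean of $h_jz^\omega_{ji}$ given that group $j$ has $r$ active sensors. It does not depend on $\lambda_j$, and $u(0)=0$. We have
$$Q(\lambda_j)=\sum_r\binom qr\lambda_j^r(1-\lambda_j)^{q-r}u(r),$$
so (4) gives $\int Q\,d\psi=Q'(0)=q\,u(1)$. Uniform keys correspond to $\lambda_j=1/q$. The factor for group $j$ on the left of (11) is therefore $\varphi\,u(1)$, which equals the factor on the right.

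**Step 2: linearization.** Apply Lemma 3(b) to $g,g'$, and fix one of the resulting indices $v$. For $\nu_0$, we always have
$$|\langle v,\zeta^0\rangle|\le\beta_0\sum_\omega\|v_\omega\|_\infty\le4D\beta_0\le p/4,$$
so $\Lambda$ is exactly linear there.

For $\nu_1$, condition on the keys, and contract the tensor $v_\omega$ with $z_1^\omega,\dots,z_k^\omega$ in turn. Each new entry is a sum of at most $q$ previous entries with fresh independent signs. By Hoeffding's inequality, its absolute value exceeds $B$ times the largest previous absolute value with probability at most $2e^{-B^2/2q}=2e^{-D}$. At most $q^k$ entries are created. So, except with probability $2q^ke^{-D}$,
$$|\langle v,\zeta^\omega\rangle|\le4D\beta_1B^k\le p/4 .$$
In all cases $|\langle v,\zeta^\omega\rangle|\le pq^k/4$ and $|\Lambda(u)-2\pi u/p|\le4\pi|u|/p$. Replacing $\Lambda$ by its linear part therefore changes each $\mathbb E_{\omega,\lambda}[h\,\Lambda(\langle v,\zeta^\omega\rangle)]$ by at most $7q^{2k}e^{-D}$.

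**Step 3: cancellation.** By (11), the linearized expressions for $\nu_0f$ and $\nu_1f$ are both equal to
$$\frac{2\pi\beta_0}{p}\sum_vc_v\sum_\omega\big\langle v_\omega,\mathbb E[hI_\omega Z_\omega]\big\rangle .$$
Adding the errors from Lemma 3(b) and Step 2, and using (9), gives $|\nu f|\le11q^{2k}e^{-D}$. By (10), $\|\nu\|\ge n^{-0.15}$. Since $k\log q\le\log^2n=o(D)$, it follows that
$$|P_+f-P_-f|\le\Delta:=e^{-D/2}.$$

**Step 4: conclusion.** Apply Lemma 2 with $\epsilon'=n^{1/12}$, $\delta'=e^{-n^{1/10}}$ and $m=\lceil n^{1/11}\rceil\le D$. Then $W=\exp(n^{1/11+o(1)})$. Both $W\Delta$ and the second term of (3) are at most $\exp(-n^{1/10-o(1)})$. The first term of (3) is at most $e^b(eb/m)^{m+1}\le e^{-2m}$.

Every $(\epsilon',\delta')$-MA-LDP mechanism therefore separates $P_+$ from $P_-$ by at most
$$\alpha=\exp(-n^{1/11}) \tag{12}$$
in total variation. With $H=D$, the condition of Lemma 1(b) holds for all $K\le\exp(n^{1/12})$. ∎

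### E.5 Testing (Corollary 1)

The upper bound follows from $P_+Y-P_-Y\ge n^{-1/6}$ and Hoeffding's inequality.

For the lower bound, change the laws of the $K$ records from $P_+$ to $P_-$ one at a time. With the other records fixed, the protocol is an $(\epsilon,0)$-MA-LDP mechanism on the remaining record. By (12), the two transcript laws are within $K\exp(-n^{1/11})$ in total variation. A test with error at most $1/3$ requires this distance to be at least $1/3$. ∎

## F Proof of Theorem 4

Put $\eta=1/(4K^2)$. In all three cases we may assume $\delta\le\eta$. For each mechanism of the original algorithm, we first find combinations $L_\tau$, of some order $m$ and weight $W$, for which the left side of (3) is at most $\eta$.

For (a) and (b), use Lemma 2 with the least $m$ such that $e^22^{m+1}/(m+1)!\le\eta/2$. Then $m=O(\ell(K))$ and $m^m=K^{O(1)}$. We have $W\le e$ in case (a) and $W\le e(2n)^m$ in case (b). For large $C$, the hypothesis on $\delta$ makes the second term of (3) at most $\eta/2$.

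For (c), use the notation of Appendix B and take $L_\tau=\prod_i\min(\lambda_i,e^b)$. It has order $m=n$ and weight $W\le e^{2n}$. We have $0\le\mu_0L_\tau\le\mu(\cdot|x)$, with equality on the right off $B_x$. By (6), the error is at most $9en\delta\le\eta$.

**Simulating one episode.** Let $P$ be the law of the records under the policy chosen by the original algorithm. Let $\bar\mu=\mathbb E_{x\sim P}\,\mu(\cdot|x)$ be the transcript density to be simulated. One *trial* proceeds as follows.

1. Draw $\tau$ from $\mu_0$. This needs no data.
2. Put $\gamma=\tanh(\epsilon/2m)$, and run the policy for $J=\lceil W^2\gamma^{-2m}\eta^{-2}\rceil$ episodes. In each, select a product test of $L_\tau$ with probability proportional to the absolute value of its coefficient. Its agents publish $\mathrm{RR}_\gamma(f_i(x^i))$.
3. Rescale the product of these signs to an unbiased estimate of $PL_\tau$, which is bounded by $W\gamma^{-m}$. Let $\hat L$ be the average over the $J$ episodes.
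4. Accept $\tau$ with probability $[\hat L]/3$, where $[\cdot]$ clips to $[0,3]$.

At most $m$ agents speak in an episode, so the mechanism is $(\epsilon,0)$-MA-LDP. Given $\tau$, we have $\mathbb E|\hat L-PL_\tau|\le\eta$.

Let $a(\tau)$ be the conditional mean of $[\hat L]$. Clipping is $1$-Lipschitz, and privacy gives $\int(\bar\mu-3\mu_0)_+\le\delta$. Hence
$$\int|\mu_0a-\bar\mu|\le2\eta+\delta\le3\eta .$$
A trial thus accepts with probability at least $1/4$, and an accepted transcript has a law within total variation distance $3\eta$ of $\bar\mu$.

Run $\lceil4\log(1/\eta)\rceil$ trials. Give the original algorithm the first accepted transcript, or an arbitrary transcript if there is none. The latter happens with probability at most $\eta$, so the simulation error for the episode is at most $4\eta$.

**Regret.** The sequence of $K$ simulated policies is within total variation distance $4\eta K=1/K$ of the original sequence. The sum of their value gaps lies in $[0,HK]$, so its expectation is at most $R_K+H$. Each policy is played for $M=J\lceil4\log(1/\eta)\rceil$ episodes, which gives regret at most $M(R_K+H)$. Finally, $\gamma^{-m}\le(3m/\epsilon)^m$. Substituting the three choices of $m$ and $W$ gives the stated bounds on $M$. ∎
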